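\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Identifying Latent Dynamical Causal Processes:\\ A Short Proof and a Sharp Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Latent models of single-cell perturbations aim to recover hidden cellular programs from gene expression. For a dynamical model with Gaussian noise, Jiang et al.\ (2026) state that the observed transitions determine the perturbation-responsive state up to permutation, scaling and translation, and the invariant state up to an affine map. The second assertion is false in general, so their theorem cannot be proved as printed. We give a short proof that covers every data-generating model for which it is true. The first assertion holds in full, and needs only the variance half of one of the three original assumptions. The second holds if and only if the range of the invariant transition function has an affine hull of codimension at most one; in distribution, it always holds. The proof compares likelihood ratios and then expands a quadratic identity about the midpoint of the true and estimated states. It uses no derivative of the observation map and no theorem of nonlinear ICA. Its one non-elementary tool is Brouwer's fixed point theorem.
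\end{abstract}

\section{Introduction}

A latent model of perturbation responses can be read causally only if the data determine its latent variables. Jiang et al.~\cite{jiang} study this question for a Markov model whose state has an invariant block $z_\iota$ and a responsive block $z_\nu$. Their main result, Theorem~4.1, states that any two such models with the same observed transitions are related by
\[
z_\iota=A_\iota\hat z_\iota+c_\iota,\qquad z_\nu=P_\nu\hat z_\nu+c_\nu,
\]
with $A_\iota$ nonsingular and $P_\nu$ a scaling-permutation matrix. It assumes a rank condition on the noise, an alignment condition, and interventions that isolate each responsive coordinate.

\textbf{Existing Work.} The only argument we know for this statement is the original one. It changes variables from states to innovations and identifies the responsive innovations by citing nonlinear ICA~\cite{ivae,gin}. It then treats the invariant innovations through alignment, and returns to states through a functional equation and the isolating interventions.

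\textbf{Challenges.} That argument has two gaps. First, its Step II-b asserts that a smooth bijection carrying a Gaussian to a Gaussian is affine. This fails in dimension two and higher~\cite{hp}. Second, its Step II-a stacks equations from different environments as if they involved the same innovation. However, the innovation computed from a given pair of observations depends on the environment. For the states, which do not, the required rank condition can fail, because the transition functions can cancel or replace the means of the noise.

\textbf{Implications.} The first gap affects the statement, which has to be corrected. The second means that the responsive half does not follow by quoting \cite{ivae,gin}. A proof at full strength has to work with changes of variance alone, while the means move arbitrarily.

\textbf{Contributions.}
\begin{itemize}[leftmargin=*]
\item \emph{A direct proof for the responsive block.} We prove the original conclusion without innovations, Jacobians, alignment or isolating interventions. It needs $d_\nu+1$ environments instead of $2d_\nu+1$, where $d_\nu$ is the dimension of the block (Theorem~\ref{thm:main}(i)).
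\item \emph{The exact condition for the invariant block.} The same likelihood ratios give the original conclusion when the invariant dynamics leave at most one direction unmoved. In every other case it fails, even under all three original assumptions (Theorem~\ref{thm:main}(ii)--(iii) and \S\ref{sec:example}).
\end{itemize}

\section{Related Work}

\subsection{Identifiable latent dynamics}
Using the previous state as an auxiliary variable is an established technique~\cite{pcl,lachapelle}. Tolle et al.~\cite{tolle} obtain affine identifiability for Gaussian transitions under a rank condition. Gao and Sick~\cite{gao} obtain it without differentiating the decoder when the transition means fill an open ball. The assumptions of \cite{jiang} allow transition means that do not depend on the past at all, so these results do not cover them. Xi and Bloem-Reddy~\cite{xi} show that Gaussian mean shifts pin down the directions they span, which is the idea behind our Step III-a. Our counterexample uses the radius-dependent rotation of Hyv\"arinen and Pajunen~\cite{hp}.

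\subsection{Identifiable causal representations}
Cancelling the decoder in a likelihood ratio, our Step I, is standard~\cite{tcl,ivae,xi}. Sorrenson et al.~\cite{gin} identify $n$ Gaussian sources coordinate-wise from $2n+1$ environments with affinely independent natural parameters. They also report an experiment in which three environments sufficed for two sources. Buchholz et al.~\cite{buchholz} analyze quadratic log-ratios under single-node interventions. Wu~\cite{wu} notes that the usual rank condition makes the precision differences span, and uses this to reduce an affine ambiguity to permutation and scaling. Smith~\cite{smith} removes quadratic terms from a log-ratio through the divergence of a moment generating function, and our Step II-a is a multivariate form of that idea. Alignment as a means of identifying a block is studied in \cite{vk}.

Two ideas come from outside this literature. Expanding a quadratic map about a midpoint is the classical proof of the Jacobian conjecture in degree two (see \cite{bcw}). Averaging a map with the identity and applying a degree argument resembles proofs of Newman's theorem on periodic maps~\cite{dress}. We have not seen either used for identifiability. None of the results in this section is used as a black box.

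\section{Setup and Latent Dynamical Causal Model}

We first fix what is observed, and then recall the model of \cite{jiang}.

\subsection{Problem Setup}
An environment label $u$ is held fixed over the times $t=0,\dots,T$. The observation at time $t$ is $x^t=g(z^t)$, where
$z^t=(z^t_\iota,z^t_\nu)\in\R^{d_\iota}\times\R^{d_\nu}=\R^d$.
A second model, written with hats, has the same dimensions and assigns to $x^t$ the state $\hat z^t=\hat g^{-1}(x^t)$.

In \cite{jiang}, $g$ and $\hat g$ are smooth invertible maps onto the observation space, and their inverses are differentiated as well. We use only the consequence that
\[
h:=\hat g^{-1}\circ g,\qquad \hat z^t=h(z^t),
\]
is a homeomorphism of $\R^d$. It depends on neither $t$ nor $u$.

\subsection{A Latent Dynamical Causal Model}
The state evolves by
\begin{align}
z_\iota^t&=f_\iota(z_\iota^{t-1})+n_\iota^t, & n_\iota^t&\sim\N\big(\mu_\iota,\diag\sigma_\iota^2\big),\label{eq:iota}\\
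z_\nu^t&=f_\nu(z^{t-1},u)+n_\nu^t, & n_\nu^t&\sim\N\big(\mu_\nu(u),\diag\sigma_\nu^2(u)\big).\label{eq:nu}
\end{align}
All variances are positive. Given $u$, the two noise vectors are independent of each other and of the past. The parents of $z_{\nu,j}$ are the coordinates on which $f_{\nu,j}$ depends, and they may lie in either block. The parameter $\theta$ consists of $g$, the transition functions and the noise parameters.

Given $z^{t-1}=w$ and $u$, the law of $z^t$ is thus
\begin{equation}\label{eq:kernel}
Q_{w,u}=\N\big(f_\iota(w_\iota)+\mu_\iota,\ \diag\sigma_\iota^2\big)\otimes
\N\big(f_\nu(w,u)+\mu_\nu(u),\ \diag\sigma_\nu^2(u)\big).
\end{equation}
Let $\hat Q_{w,u}$ be the law of $\hat z^t$ under $\hat\theta$ given the same past observation, that is, given $\hat z^{t-1}=h(w)$ and $u$. We say that $\hat\theta$ \emph{matches} $\theta$ if $p_\theta(x^t\mid x^{t-1},u)\equiv p_{\hat\theta}(x^t\mid x^{t-1},u)$. Equivalently,
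\begin{equation}\label{eq:match}
h\text{ carries }Q_{w,u}\text{ to }\hat Q_{w,u}\quad\text{for all }w\text{ and }u.
\end{equation}

\section{Theoretical Guarantee: Identifiability}

The three assumptions of \cite{jiang} are as follows. Divisions and powers of vectors are taken entrywise.

\begin{assumption}[Environmental Sufficiency]\label{a:rank}
For some environments $u_0,\dots,u_{2d_\nu}$, the vectors $\eta(u_i)-\eta(u_0)$ span $\R^{2d_\nu}$, where
$\eta(u)=\big(\mu_\nu(u)/\sigma_\nu^2(u),\ -\tfrac12\sigma_\nu^{-2}(u)\big)$.
\end{assumption}

\begin{assumption}[Optimal Temporal Alignment]\label{a:align}
Two observations that share $z_\iota^t$, and whose responsive parts are drawn independently under $u$ and $u_0$, almost surely have the same $\hat z_\iota^t$.
\end{assumption}

\begin{assumption}[Temporal Intervention Sufficiency]\label{a:iso}
Each function $f_{\nu,j}(\cdot,u)$ is constant for at least one environment $u$.
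\end{assumption}

We need only what Assumption~\ref{a:rank} says about the last $d_\nu$ entries of $\eta$:
\begin{equation}\label{eq:V}
\text{the vectors }\ \sigma_\nu^{-2}(u)-\sigma_\nu^{-2}(u_0)\ \text{ span }\R^{d_\nu}.\tag{V}
\end{equation}
The invariant block is governed by the number of directions in which its conditional mean never moves,
\[
\kappa:=d_\iota-\dim\operatorname{span}\{f_\iota(v)-f_\iota(v'):v,v'\in\R^{d_\iota}\}.
\]

\begin{theorem}[Temporal Identifiability of Latent States, Sharp Form]\label{thm:main}
Let $\theta$ be a parameter of the model \eqref{eq:iota}--\eqref{eq:nu} that satisfies \eqref{eq:V}.
\begin{enumerate}[label=(\roman*)]
\item For every matching $\hat\theta$ there are a scaling-permutation matrix $P_\nu$ and a vector $c_\nu$ such that
\begin{equation}\label{eq:idnu}
z_\nu^t=P_\nu\hat z_\nu^t+c_\nu\quad\text{for all }t.
\end{equation}
\item For every matching $\hat\theta$ there are a nonsingular matrix $A_\iota$ and a vector $c_\iota$ such that $z_\iota^t$ and $A_\iota\hat z_\iota^t+c_\iota$ have the same law given $(x^{t-1},u)$, for all $t\ge1$. If $\kappa\le1$, then
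\begin{equation}\label{eq:idiota}
z_\iota^t=A_\iota\hat z_\iota^t+c_\iota\quad\text{for all }t.
\end{equation}
\item If $\kappa\ge2$, there is a matching $\hat\theta$ for which no $A_\iota,c_\iota$ satisfy \eqref{eq:idiota}, even almost surely. For this $\hat\theta$, the map $h$ is a smooth diffeomorphism and Assumption~\ref{a:align} holds. Assumptions~\ref{a:rank} and~\ref{a:iso} hold for $\hat\theta$ whenever they hold for $\theta$.
\end{enumerate}
\end{theorem}

Theorem~4.1 of \cite{jiang} asserts \eqref{eq:idnu} and \eqref{eq:idiota} for matching parameters under Assumptions~\ref{a:rank}--\ref{a:iso}. It is therefore true for a given $\theta$ exactly when $\kappa\le1$. The complete proof is in Appendix~\ref{app:proof}.

\paragraph{Proof sketch.}
Step I shows that the two models have the same likelihood ratios. Step II varies $u$ at one fixed past state. After normalization, this shows that $z_{\nu,j}^2-\hat z_{\nu,j}^2$ is affine in $(z_\nu,\hat z_\nu)$ for each $j$. Up to signs, $\hat z_\nu-z_\nu$ then grows sublinearly, so the midpoint of the two vectors takes every value. Given the midpoint, the quadratic equations are linear in the difference, and at a generic midpoint they force it to vanish. Step III varies the past state, which identifies all but $\kappa$ invariant directions. One leftover direction is rigid because a homeomorphism of the line is monotone. Step IV twists two leftover directions.

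\paragraph{Justification of the condition $\kappa\le1$.}
The condition is automatic if $d_\iota\le1$. It also holds if $f_\iota$ has a Jacobian of rank at least $d_\iota-1$ at a single point. It fails if $f_\iota$ is linear of rank at most $d_\iota-2$, or is a network whose affine output layer reads at most $d_\iota-2$ units. By part (iii) it cannot be weakened.

\paragraph{Insights.}
Changes of variance identify the responsive block, and dependence on the past identifies the invariant block. Isolating interventions are not needed for either. When $\kappa\le1$, alignment already follows from matching the transitions. When $\kappa\ge2$, imposing it does not make the invariant block linearly identifiable.

\section{An Explicit Counterexample}\label{sec:example}

The failure occurs even when the graph, the dynamics and the noise laws are all known. Take $d_\iota=3$ and $d_\nu=1$, write $z=(a_1,a_2,a_3,b)$, and let
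\[
g=\mathrm{id},\qquad f_\iota(a)=(a_1/2,\,0,\,0),\qquad n_\iota^t\sim\N(0,I_3).
\]
In the environments $u_0,u_1,u_2$, let $(\mu_\nu,\sigma_\nu^2)$ be $(0,1)$, $(1,1)$ and $(0,\tfrac12)$. The two differences of $\eta$ are $(1,0)$ and $(0,-\tfrac12)$, so Assumption~\ref{a:rank} holds. Let $f_\nu=a_1+b/2$ under $u_0$ and $u_1$, and $f_\nu=0$ under $u_2$, so Assumption~\ref{a:iso} holds.

Let $h$ rotate $(a_2,a_3)$ through the angle $a_2^2+a_3^2$ and fix $a_1$ and $b$. Put $\hat g=h^{-1}$ and keep every other parameter. Given the past, $(a_2,a_3)$ is standard Gaussian and independent of $(a_1,b)$, so $h$ preserves each $Q_{w,u}$. The transition functions read only coordinates that $h$ fixes, so $\hat Q_{w,u}=Q_{w,u}$ and the models match. Assumption~\ref{a:align} holds because $\hat z_\iota$ is a function of $z_\iota$. That function is not affine, so \eqref{eq:idiota} fails.

\section{Conclusion and Limitations}

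We proved the responsive half of the theorem of \cite{jiang} under weaker hypotheses, and determined exactly when the invariant half holds. The one departure from the printed statement is the condition $\kappa\le1$ in \eqref{eq:idiota}, which is necessary.

As in \cite{jiang}, the result assumes Gaussian noise, known block dimensions and exact equality of transition laws. It does not address whether those laws can be learned from unpaired snapshots, or whether alignment helps with finite samples.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\begin{proof}
Write $z=(a,b)$ for $(z_\iota,z_\nu)$ and $h(z)=(\hat a,\hat b)$. We prove identities between these functions on $\R^d$, which then hold at every time $t$.

Fix a past state $w_0$. Translate and rescale each coordinate of $z$ and of $\hat z$ so that $Q_{w_0,u_0}$ and $\hat Q_{w_0,u_0}$ both equal $G:=\N(0,I_d)$. This preserves the form \eqref{eq:kernel}, condition \eqref{eq:V}, the number $\kappa$ and the conclusions. By \eqref{eq:match}, $h$ now preserves $G$.

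\medskip\noindent\textbf{Step I: The likelihood ratios agree.}
Let $\ell_{w,u}$ and $\hat\ell_{w,u}$ be the continuous densities of $Q_{w,u}$ and $\hat Q_{w,u}$ with respect to $G$. For every Borel set $E$,
\[
\int_E\ell_{w,u}\,dG=\hat Q_{w,u}(h(E))=\int_E\hat\ell_{w,u}\circ h\,dG .
\]
Both integrands are continuous, so
\begin{equation}\label{eq:ratio}
\ell_{w,u}(a,b)=\hat\ell_{w,u}(\hat a,\hat b)\quad\text{everywhere.}
\end{equation}

\medskip\noindent\textbf{Step II: Identifiability of $z_\nu$.}

\smallskip\noindent\emph{(II-a) Matching the squares.}
At $w=w_0$ the invariant factors of both densities equal $1$. So $\log\ell_{w_0,u}$ is a quadratic polynomial in $b$ without cross terms, and $\log\hat\ell_{w_0,u}$ is such a polynomial in $\hat b$. In the first, the squares have coefficient vector $-\tfrac12\big(\sigma_\nu^{-2}(u)-\sigma_\nu^{-2}(u_0)\big)$. By \eqref{eq:V}, linear combinations over $u$ of the logarithm of \eqref{eq:ratio} give
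\[
b^2+Lb=M\hat b^2+N\hat b+c
\]
for constant $d_\nu\times d_\nu$ matrices $L,M,N$ and a constant vector $c$. Here $b^2$ is the entrywise square.

Take the inner product with $\lambda\in\R^{d_\nu}$, exponentiate, and integrate against $G$. Both $b$ and $\hat b$ are standard Gaussian. Hence the left integral is finite exactly when every $\lambda_j<\frac12$, and the right one exactly when every $(M^\top\lambda)_k<\frac12$. These two polyhedra therefore coincide. Each facet hyperplane $\{\lambda_j=\frac12\}$ of the first must be one of the hyperplanes $\{(M^\top\lambda)_k=\frac12\}$, so each basis vector $e_j$ is a column of $M$. Thus $M$ is a permutation matrix, and we reorder $\hat b$ so that $M=I$.

For the rest of Step II, translate $b$ and $\hat b$ to complete the squares. With a new $c$, this gives
\begin{equation}\label{eq:quad}
b^2+Lb=\hat b^2+N\hat b+c,\qquad L_{jj}=N_{jj}=0\ \text{ for all }j.
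\end{equation}
Changing the sign of a coordinate of $\hat b$ preserves this form.

\smallskip\noindent\emph{(II-b) Matching the signs.}
Summing the rows of \eqref{eq:quad} gives $|b|^2-|\hat b|^2=O(1+|b|+|\hat b|)$, so $|b|-|\hat b|$ is bounded. Row $j$ then gives
$(|b_j|-|\hat b_j|)^2\le|b_j^2-\hat b_j^2|=O(1+|b|)$.
Hence for each $\delta\in(0,\frac12)$ there is $C_\delta>0$ such that
\[
\big||b_j|-|\hat b_j|\big|\le\omega:=\delta|b|+C_\delta\quad\text{everywhere.}
\]
The sets $U_\pm=\{(a,b):\pm b_j>\omega\}$ are convex, and $\hat b_j$ does not vanish on them. So $\hat b_j$ has a constant sign on each. These signs do not depend on $\delta$, because $U_\pm$ contains $(0,\pm se_j)$ for all large $s$. Outside $U_+\cup U_-$ we have $|b_j|\le\omega$ and $|\hat b_j|\le2\omega$.

Choose the sign of $\hat b_j$ so that it is positive on $U_+$. If it were also positive on $U_-$, then $\hat b_j\ge-2\omega\ge-2\delta|\hat b|-O(1)$ everywhere. This is impossible, since $h$ is onto and so $\hat b$ takes the value $-se_j$ for every $s$. Thus $\hat b_j$ has the sign of $b_j$ on both sets. Doing this for each $j$, we obtain
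\begin{equation}\label{eq:sub}
|b_j-\hat b_j|\le3(\delta|b|+C_\delta)\quad\text{everywhere, for all $j$ and all }\delta\in(0,\tfrac12).
\end{equation}

\smallskip\noindent\emph{(II-c) Every point is a midpoint.}
Fix $a$ and any $y\in\R^{d_\nu}$. By \eqref{eq:sub} with $\delta$ small, the continuous map $b\mapsto y+\frac12(b-\hat b)$ sends a large closed ball into itself. Brouwer's theorem states that a continuous self-map of a closed Euclidean ball has a fixed point. At such a point,
\[
b=y+\xi,\qquad \hat b=y-\xi,\qquad\text{where }\xi=\tfrac12(b-\hat b).
\]
Since $|b|\le|y|+|\xi|$ and $\delta$ is arbitrary, \eqref{eq:sub} gives $|\xi|=o(|y|)$ as $|y|\to\infty$. Substituting into \eqref{eq:quad},
\begin{equation}\label{eq:mid}
(4\diag y+L+N)\,\xi=(N-L)y+c .
\end{equation}

\smallskip\noindent\emph{(II-d) The difference vanishes.}
Put $y=se_k$ and let $s\to\infty$. For $j\ne k$, row $j$ of \eqref{eq:mid} reads $o(s)=(N-L)_{jk}\,s+c_j$. Both diagonals are zero, so $N=L$.

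If $\lambda$ has positive entries, the function $v\mapsto\lambda\cdot(v^2+Lv)$ has a finite minimum. Both $b$ and $\hat b$ range over all of $\R^{d_\nu}$ as $z$ varies, so comparing minima in \eqref{eq:quad} gives $\lambda\cdot c=0$. Hence $c=0$.

Now \eqref{eq:mid} reads $(4\diag y+2L)\xi=0$. The determinant of this matrix is a nonzero polynomial in $y$, so $\xi=0$ for a dense set of $y$. For those $y$ the fixed point is $b=y$, and $\hat b(a,y)=y$. By continuity this holds for all $y$, and $a$ was arbitrary.

Undoing the translations of (II-a), we find that $\hat b-b$ is constant. The constant is zero because both vectors have mean zero under $G$. So $\hat b=b$ after the reordering and sign changes, which proves (i).

\medskip\noindent\textbf{Step III: Identifiability of $z_\iota$.}

\smallskip\noindent\emph{(III-a) The directions that move.}
Let $\N(\alpha_w,I)$ and $\N(\hat\alpha_w,I)$ be the invariant factors of $Q_{w,u}$ and $\hat Q_{w,u}$. Since $\alpha_{w_0}=0$, the span $S$ of the vectors $\alpha_w$ has dimension $d_\iota-\kappa$. Since $\hat b=b$, the responsive factors of the two laws are equal and cancel in \eqref{eq:ratio}. This leaves
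\[
\alpha_w\cdot a-\tfrac12|\alpha_w|^2=\hat\alpha_w\cdot\hat a-\tfrac12|\hat\alpha_w|^2 .
\]
Taking means under $G$ shows that the constants agree. So for an orthonormal basis $(v_i)$ of $S$ there are vectors $\hat v_i$ with $v_i\cdot a=\hat v_i\cdot\hat a$. Taking covariances under $G$ shows that the $\hat v_i$ are orthonormal too.

Extend both families to orthonormal bases of $\R^{d_\iota}$, and use these as coordinates for $a$ and $\hat a$. Together with the initial normalization, this change of basis defines $A_\iota$ and $c_\iota$. The map $h$ still preserves $G$, and now has the form
\[
h(y,r)=(y,\rho(y,r)),\qquad y=(a_1,\dots,a_{d_\iota-\kappa},b),\quad r\in\R^\kappa .
\]
Each $\ell_{w,u}$ depends only on $y$, so \eqref{eq:ratio} gives $\hat\ell_{w,u}=\ell_{w,u}$. This is the equality of laws in (ii). If $\kappa=0$, then $h$ is the identity and \eqref{eq:idiota} holds.

\smallskip\noindent\emph{(III-b) One leftover direction.}
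Let $\kappa=1$. Each $\rho(y,\cdot)$ is a continuous bijection of $\R$, hence strictly monotone. The direction is the same for all $y$, because $\rho(y,1)-\rho(y,0)$ is continuous and never zero. Reversing the last basis vector for $\hat a$ if necessary, we take it to be increasing.

For a Borel set $E$ and $s\in\R$, the map $h$ sends $\{y\in E,\ r\le s\}$ onto $\{y\in E,\ r\le\rho(y,s)\}$. These sets have the same $G$-measure for every $E$. Hence $\Phi(\rho(y,s))=\Phi(s)$ for almost every $y$, where $\Phi$ is the standard normal distribution function. By continuity, $\rho(y,s)=s$ for every $y$. So $h$ is again the identity, which completes (ii).

\medskip\noindent\textbf{Step IV: Failure when $\kappa\ge2$.}
The normalization of $z$ and the space $S$ depend only on $\theta$. Choose a two-dimensional subspace of $S^\perp\subseteq\R^{d_\iota}$, identify it isometrically with $\mathbb C$, and let $\zeta$ be the component of $a$ in it. Under every $Q_{w,u}$, the variable $\zeta$ has law $\N(0,I_2)$ and is independent of the orthogonal components of $z$.

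Define $h$ by $\zeta\mapsto e^{i|\zeta|^2}\zeta$, leaving those other components fixed. It is smooth, with smooth inverse $\zeta\mapsto e^{-i|\zeta|^2}\zeta$. It rotates each circle about the origin, so it preserves every $Q_{w,u}$. It is not affine, since it fixes the circle $|\zeta|^2=2\pi$ pointwise without fixing the whole plane.

In the original coordinates, $h(z)=(h_\iota(z_\iota),z_\nu)$. Keep the noise parameters of $\theta$ and set
\[
\hat g=g\circ h^{-1},\qquad \hat f_\iota=f_\iota\circ h_\iota^{-1},\qquad \hat f_\nu(\cdot,u)=f_\nu(h^{-1}(\cdot),u).
\]
Then $\hat Q_{w,u}=Q_{w,u}$, so \eqref{eq:match} holds. Assumption~\ref{a:align} holds because $\hat z_\iota=h_\iota(z_\iota)$. Assumptions~\ref{a:rank} and~\ref{a:iso} pass to $\hat\theta$ because the noise is unchanged and constant functions stay constant. Finally, $z^t$ has a positive density for $t\ge1$. If \eqref{eq:idiota} held almost surely, continuity would make $h_\iota^{-1}$ affine, a contradiction. This proves (iii).
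\end{proof}

\end{document}
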